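# Prediction sets of given size for individual sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider randomized prediction sets whose size, measured by a fixed probability measure, may not exceed a given number $v$. Their coverage on an arbitrary sequence of responses is compared with that of the best member of a given class of sets of size at most $v$, chosen in hindsight. In the absence of feature vectors, we bound the minimax coverage deficit from both sides by the learning curve of a seemingly much easier problem, where the data are i.i.d. and lie in one member of the class. For every suitably measurable class, one problem is solvable if and only if the other is, and polynomial rates not faster than $n^{-1/2}$ agree up to a power of $\ln(n/v)$. This extends to feature vectors given in advance, if the sets in the class have size exactly $v$. If arbitrary feature vectors arrive one by one, then for fixed $v$ pure noise responses are least favorable, up to a constant factor and a term $n^{-1/2}$. This yields the minimax deficit $n^{-2/(2d+p+1)}$ for Lipschitz maps from $[0,1]^d$ to the convex subsets of $[0,1]^p$, when $2d+p>3$. We also treat a prescribed coverage level, where the size is compared with that of a blockwise oracle.

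AMS Classification: 62G15, 62C20, 68Q32.

Key words and phrases: prediction set, conformal prediction, individual sequence, minimum volume set, coverage deficit, minimax rate

## 1 Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be a sequence of feature vectors and responses. At time $t$ the statistician knows the earlier pairs and $x_t$, and announces a set, which should be small and should contain $y_t$.

For i.i.d. data with real responses, Györfi and Walk [12] put the whole statistical error into the coverage. With high probability their interval is no longer than the optimal one. Its coverage falls short by $O(\ln n/\sqrt n)$ without feature vectors, and by $O(\ln n/n^{1/(d+2)})$ with $d$-dimensional feature vectors under a Lipschitz type condition. We keep the requirement that there be no excess size, and ask how much the i.i.d. assumption is worth.

In classification it is worth a great deal. Thresholds on the line are easy to learn from i.i.d. data, and impossible to learn from arbitrary sequences (Littlestone [17]). The same obstruction appears when intervals are predicted by intervals. Our main result, Theorem 1, says that without feature vectors it disappears for every suitably measurable class, once the prediction may be any randomized set of the allowed size. Up to logarithmic factors and a term $n^{-1/2}$, polynomial rates are then the same for arbitrary sequences as for i.i.d. samples contained in a member of the class.

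Three problems are treated, all for arbitrary sequences:

- confidence sets of given size, without feature vectors,
- prediction sets of given size, with feature vectors,
- sets of given coverage, whose total size is bounded by that of a blockwise oracle.

For i.i.d. data, minimum volume sets were studied by Polonik [19], by Scott and Nowak [22] and, for conformal prediction with classes of finite VC dimension, by Gao et al. [9]. Gibbs and Candès [10] obtained long-run coverage for arbitrary sequences, and Gui, Barber and Ma [11] studied the cost of enforcing it. The closest work on size is that of Srinivas [23], who determined the multiplicative trade-off between length and miscoverage for intervals and arbitrary sequences. Here the class is general and no excess size is allowed.

Several ingredients of the proofs come from elsewhere. Replacing the unknown future by noise goes back to Cover [7], see also Rakhlin, Shamir and Sridharan [20]. Haghtalab et al. [13, 14] use a larger sample of uniform points against an adversary whose distributions have bounded densities. Our adversary is unrestricted, and the size constraint takes over the role of the density bound. Bounding a selection bias by an entropy is due to Russo and Zou [21], and such bounds were chained by Asadi, Abbe and Verdú [1]. Our chain consists of the outputs of an arbitrary learning rule on growing subsamples, and the errors of each output bound the entropy of the next.

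All spaces are standard Borel, and strategies and estimates are universally measurable. We make no claim about computational efficiency.

## 2 Confidence sets of given size

We begin without feature vectors. Let $\nu$ be a probability measure on the response space $\mathcal Y$, for example the volume on a unit cube or the uniform distribution on a finite set of labels. Fix $0<v<1$. A *prediction* is a function $f:\mathcal Y\to[0,1]$ with
$$\int f\,d\nu\le v. \tag{1}$$
The value $f(y)$ is the probability that the announced set contains $y$. The response may depend on everything except the current randomization.

If $\nu$ is non-atomic, the size can be kept at most $v$ surely. Round $f$ down to multiples of $1/n$, which costs at most one covered response in $n$ steps. Map each level set $\{f=a\}$ of positive measure to a circle of length one, so that the normalized measure becomes uniform, and keep a randomly rotated arc of length $a$. Null level sets are kept entirely.

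Let $\mathcal C$ be a nonempty class of sets with $\nu(C)\le v$, and put
$$M(y_1,\dots,y_t):=\max_{C\in\mathcal C}\sum_{i=1}^t\mathbb I_{y_i\in C}.$$
Our only assumption on $\mathcal C$ is that these functions are Borel. A strategy chooses the prediction $f_t$ as a function of $y_1,\dots,y_{t-1}$. The *minimax coverage deficit* is $R_n/n$, where
$$R_n:=\inf_{\text{strategies}}\ \sup_{y_1,\dots,y_n}\ \max_{0\le t\le n}\Big(M(y_1,\dots,y_t)-\sum_{i=1}^tf_i(y_i)\Big). \tag{2}$$

We compare it with the *learning curve*
$$\varepsilon_m:=\inf_{\hat f}\ \sup_P\ \mathbb E\{1-\hat f(Y_{m+1})\},\qquad m\ge1. \tag{3}$$
Here $Y_1,\dots,Y_{m+1}$ are i.i.d. with law $P$, the prediction $\hat f$ is computed from $Y_1,\dots,Y_m$, and the supremum is only over those $P$ for which $P(C)=1$ for some $C\in\mathcal C$. Put $\varepsilon_0:=1$. The sequence $\varepsilon_m$ is nonincreasing. Introduce
$$\ell_n:=\ln\frac{9n}{v},\qquad \Gamma_n:=\sum_{m=0}^{\lfloor n/\ell_n\rfloor}\frac{\varepsilon_m}{\sqrt{m+1}},\qquad B_n:=\Gamma_n\sqrt{n\ell_n}.$$

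**Theorem 1.** *There is an absolute constant $c$ such that, for all $\nu$, $v$ and $\mathcal C$ as above and all $n$,*
$$n\varepsilon_n\le R_n\le cB_n. \tag{4}$$

The proofs are collected in Section 5. By (4),
$$R_n/n\to0\quad\text{if and only if}\quad\varepsilon_n\to0 .$$
If $\varepsilon_m=O(m^{-\theta})$, then
$$\frac{R_n}{n}=\begin{cases}O\big((\ell_n/n)^{\theta}\big),&0<\theta<1/2,\\ O\big(\ln n\,\sqrt{\ell_n/n}\big),&\theta=1/2,\\ O\big(\sqrt{\ell_n/n}\big),&\theta>1/2.\end{cases}$$
Thus, for $\theta\le 1/2$, neither the adversarial choice of the responses nor the presence of responses outside the best set changes the exponent. For intervals, the range of the sample gives $\varepsilon_m\le2/(m+1)$. Hence the deficit of order $n^{-1/2}$ in [12] persists for arbitrary sequences, up to a logarithm, when the size is given.

The following examples explain the form of the theorem.

*The order $n^{-1/2}$ is a natural limit.* Suppose $\mathcal C$ contains two sets of size $v$ whose symmetric difference has positive measure. For i.i.d. responses with law $\nu$, any strategy covers at most $nv$ of them in expectation. The better of the two sets covers at least $nv+c'\sqrt n$ in expectation, with some $c'>0$.

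*The dependence on $v$ cannot be removed.* Let $\nu$ be uniform on the non-root nodes of a tree of depth $n$, in which every inner node has $2n$ children. Let $\mathcal C$ consist of the branches, and let $v$ be their size. The path to the deepest observed node gives $\varepsilon_m\le1/(m+1)$. A random descent gives $R_n\ge n/2$. Here $\ell_n=O(n\ln n)$.

*The predictions have to leave the class.* Take the intervals of length $v$ in $[0,1]$. Suppose that all left endpoints in $[a,b]$ are compatible with the past, where $0<b-a\le v$. Let the next response be $(2a+b)/3$ or $(a+2b)/3+v$ with equal probabilities. No interval of length $v$ contains both, and a third of $[a,b]$ remains compatible. So a strategy that announces random intervals of length at most $v$ has deficit at least $1/2$.

## 3 Prediction sets of given size

Now the members of $\mathcal C$ are maps $x\mapsto C(x)$ with $\nu(C(x))\le v$ for all $x$. For a history $h=((x_1,y_1),\dots,(x_t,y_t))$ put
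$$M(h):=\max_{C\in\mathcal C}\sum_{i=1}^t\mathbb I_{y_i\in C(x_i)},$$
again assumed to be Borel. The prediction $f_t$ may depend on the past and on $x_t$, and it satisfies (1). The supremum in (2) is now also over the feature vectors.

Define $\Psi_0:=M$ and
$$\Psi_{k+1}(h):=\max\Big\{M(h),\ \sup_x\int\Psi_k(h,(x,u))\,\nu(du)-v\Big\},\qquad S_k:=\Psi_k(\emptyset).$$
By finite horizon dynamic programming ([3], Chapters 7 and 8), these functions are universally measurable, and
$$S_k=\sup\mathbb E\{M((X_1,U_1),\dots,(X_\tau,U_\tau))-\tau v\}. \tag{5}$$
Here $U_1,U_2,\dots$ are i.i.d. with law $\nu$. The supremum is over stopping times $\tau\le k$ and over rules that choose $X_i$ as a function of $U_1,\dots,U_{i-1}$. So $S_k$ measures how much the class can overfit responses that are pure noise.

The strategy is as follows. Let $G_1,G_2,\dots$ be independent with $\mathbb P\{G_i=j\}=v(1-v)^{j-1}$, $j\ge1$, and put
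$$K_t:=\lceil n/v\rceil-G_1-\dots-G_t .$$
Only the distribution of $K_t$ is used. Given the past $h$ and the feature vector $x_t$, let
$$g_t(y):=\sum_{k\ge0}\mathbb P\{K_t=k\}\big(\Psi_k(h,(x_t,y))-\Psi_k(h)\big),\qquad f_t:=(g_t-\beta_t)^+, \tag{6}$$
where $\beta_t\ge0$ is the smallest number for which (1) holds. As in full conformal prediction, each candidate $y$ is tentatively added to the data. Its score is the amount by which it would help the best member of the class, if the future were noise.

**Theorem 2.** *For all $\nu$, $v$ and $\mathcal C$ as above and all $n$,*
$$S_n\le R_n\le S_{\lceil n/v\rceil}+\sqrt n\le\lceil1/v\rceil S_n+\sqrt n. \tag{7}$$
*The upper bounds are achieved by the strategy (6).*

The learning curve (3) extends to feature vectors. The pairs are i.i.d. with $Y\in C(X)$ a.s. for some $C\in\mathcal C$, the distribution of $X$ is arbitrary, and $\hat f(x,\cdot)$ satisfies (1) for every $x$. The upper bound in (4) cannot hold in this generality, since $\mathcal Y=\{0,1\}$ and $v=1/2$ give back classification by thresholds. It does hold, with an additional logarithm, for a fixed design and sets of equal size. Let $R_n^{\rm fix}$ be defined as $R_n$, for strategies that know $x_1,\dots,x_n$ in advance.

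**Theorem 3.** *Assume that $\nu(C(x))=v$ for all $C\in\mathcal C$ and all $x$. Then, with an absolute constant $c$,*
$$n\varepsilon_n\le R_n^{\rm fix}\le cB_{\lceil n\ln(9n)\rceil}. \tag{8}$$

We return to feature vectors arriving one by one. Let $x\in[0,1]^d$, where $d=0$ means that there are none, and let $\nu$ be the volume on $[0,1]^p$, $p\ge1$. Let $\mathcal C_{d,p}$ consist of all maps whose values are nonempty closed convex subsets of $[0,1]^p$ of volume at most $v$, and which are $1$-Lipschitz for the Hausdorff distance.

**Theorem 4.** *Fix $d$, $p$ and $v$. For the class $\mathcal C_{d,p}$, as $n\to\infty$,*
$$\frac{R_n}{n}\asymp\begin{cases}n^{-1/2},&2d+p<3,\\ n^{-2/(2d+p+1)},&2d+p>3.\end{cases}$$
*If $2d+p=3$, the order is at least $n^{-1/2}$ and at most $n^{-1/2}\ln n$.*

Exponential weighting over a finite net gives only $n^{-2/(2d+p+3)}$. For $d=0$ and $p\ge4$, the exponent $2/(p+1)$ is that of the uniform empirical process on convex sets (cf. Dudley [8]), although the sequence is arbitrary and the VC dimension is infinite. For $d=p=1$, a similar $\sqrt n$ phenomenon was found by Han et al. [15] for Lipschitz bidding rules in auctions.

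For $p=1$ and $d\ge2$ the rate is $n^{-1/(d+1)}$. This does not conflict with the rate $n^{-1/(d+2)}$ in [12]. There the coverage is required at each $x$, and the smoothness condition is on the conditional distribution function.

It is open whether Theorem 3 holds when the sets have size at most $v$.

## 4 Conformal prediction

Next the level $1-\alpha$ is prescribed, $0<\alpha<1$, and the size has to be learned. We again drop the feature vectors. Let $\mathcal C$ be a class of sets of any sizes, containing the empty set. Write $R_m(v)$ for the quantity (2) of the subclass $\{C\in\mathcal C:\nu(C)\le v\}$. Each subclass is assumed to be measurable in the sense of Section 2.

Divide $n=Jm$ responses into $J$ consecutive blocks of length $m$. Let $\Delta_j$ be the infimum of the sizes of those members of $\mathcal C$ that contain at least $(1-\alpha)m$ responses of block $j$. Put $\Delta_j=1$ if there is no such member. For a floor $0<v_0<1$, put
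$$t_{m,J}:=\sup_{v_0\le v<1}\frac{R_m(v)}m+\frac2m+\sqrt{\frac{2\ln(3+2m\ln(1/v_0))}{m}}+2\sqrt{\frac{\ln((J+1)/v_0)}{J}} .$$

**Theorem 5.** *There is a strategy choosing $f_t:\mathcal Y\to[0,1]$ such that, for every sequence of responses,*
$$\frac1{jm}\sum_{t=1}^{jm}\int f_t\,d\nu\le\frac1j\sum_{i=1}^j\max\{\Delta_i,v_0\},\qquad j=1,\dots,J, \tag{9}$$
*and*
$$\frac1n\sum_{t=1}^nf_t(y_t)\ge1-\alpha-t_{m,J}. \tag{10}$$

For intervals, Theorem 1 gives
$$t_{m,J}=O\big(\sqrt{\ln(9n/v_0)}\,(m^{-1/2}+J^{-1/2})\big),$$
so the floor may be any negative power of $n$. For convex subsets of the unit cube and fixed $v_0$, the proof of Theorem 4 gives $t_{m,J}\to0$ as $m,J\to\infty$. If feature vectors are present, one may assign each to its nearest neighbor among finitely many fixed prototypes, and run one copy of the strategy per prototype. Then (9) and (10) hold within each cell, for its first $Jm$ responses.

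The oracle cannot be taken on the whole sequence at once, in line with the lower bounds in [18] and [23]. To see this, consider intervals in $[0,1]$, let $\alpha\le1/2$, and suppose that (9) holds with $J=1$. Draw $a=\lfloor\alpha n\rfloor$ responses uniformly from $[0,\sqrt{v_0}]$. A continuation by zeros would give $\Delta_1=0$, so at most $n\sqrt{v_0}$ of these responses are covered in expectation. Continue instead with $a$ uniform points of $[0,1]$, followed by zeros. Then $\Delta_1\le\sqrt{v_0}$, and the same bound holds for the second group. Hence on some sequence the coverage is at most $1-2a/n+2\sqrt{v_0}$.

## 5 Proofs

The letter $c$ denotes positive constants that may change from line to line. We start with Theorem 2, because Theorem 1 relies on it.

**Lemma 1.** *Let the numbers $\psi_0\le\psi_1\le\cdots$ and the functions $\gamma_k:\mathcal Y\to[0,1]$ satisfy*
$$\psi_{k+1}-\psi_k\ge\int\gamma_k\,d\nu-v,\qquad k\ge0.$$
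*For $k<0$ put $\psi_k=\psi_0$ and $\gamma_k=\gamma_0$. Let $\kappa$ be an integer valued random variable that is bounded from above. Let $\kappa'=\kappa-G$, where $G$ is independent of $\kappa$ and distributed as $G_1$. Put $g=\mathbb E\{\gamma_{\kappa'}\mathbb I_{\kappa'\ge0}\}$ and $f=(g-\beta)^+$, with the smallest $\beta\ge0$ for which (1) holds. Then, for every $y$,*
$$\mathbb E\{\psi_{\kappa'}+\gamma_{\kappa'}(y)\}\le\mathbb E\psi_\kappa+f(y)+\mathbb P\{\kappa'<0\}.$$

*Proof.* Since $\mathbb P\{G=j\}=v\,\mathbb P\{G\ge j\}$ for $j\ge1$, we have $\mathbb P\{\kappa'=k\}=v\,\mathbb P\{\kappa'\le k<\kappa\}$. Therefore
$$\mathbb E\psi_\kappa-\mathbb E\psi_{\kappa'}=\frac1v\sum_{k\ge0}\mathbb P\{\kappa'=k\}(\psi_{k+1}-\psi_k)\ge\Big(\frac1v\int g\,d\nu-1\Big)^+ .$$
The right hand side is at least $\beta$. Indeed, if $\beta>0$, then $\int f\,d\nu=v$. As $f\le1$, this gives $\nu\{g>\beta\}\ge v$, and so $\int g\,d\nu\ge v+\beta v$. Finally,
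$$\mathbb E\gamma_{\kappa'}(y)\le g(y)+\mathbb P\{\kappa'<0\}\le f(y)+\beta+\mathbb P\{\kappa'<0\}.\qquad\square$$

*Proof of Theorem 2.* Induction on $k$ shows that $\Psi_k(h)$ is nondecreasing in $k$, does not depend on the order of the pairs in $h$, and satisfies
$$0\le\Psi_k(h,(x,y))-\Psi_k(h)\le1 .$$
Put $\Psi_k=M$ for $k<0$, and let $h_t$ be the history after $t$ steps. Apply Lemma 1 with
$$\psi_k=\Psi_k(h_{t-1}),\qquad\gamma_k(y)=\Psi_k(h_{t-1},(x_t,y))-\psi_k,\qquad\kappa=K_{t-1}.$$
Its assumption follows from the definition of $\Psi_{k+1}$, and its prediction is (6). Thus
$$\mathbb E\Psi_{K_t}(h_t)\le\mathbb E\Psi_{K_{t-1}}(h_{t-1})+f_t(y_t)+\mathbb P\{K_t<0\}.$$
Summing and using $\Psi_k\ge M$, we get for $t\le n$
$$M(h_t)-\sum_{i=1}^tf_i(y_i)\le S_{K_0}+\sum_{i=1}^n\mathbb P\{K_i<0\}.$$
If $N$ is binomial with parameters $K_0$ and $v$, then $\mathbb P\{K_i<0\}=\mathbb P\{N<i\}$. Because $n\le\mathbb EN\le n+1$, the last sum equals
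$$\mathbb E(n-N)^+\le\tfrac12\sqrt{\operatorname{Var}N}\le\sqrt n.$$
This is the second inequality in (7).

From $M(h,h')\le M(h)+M(h')$, induction on $b$ gives $\Psi_b(h,h')\le M(h)+\Psi_b(h')$. In particular $\Psi_b\le\Psi_0+S_b$. Since $S_b\ge0$, induction on $a$ gives $\Psi_{a+b}\le\Psi_a+S_b$. So $S_k$ is subadditive and nondecreasing, which proves the third inequality.

For the first one, take a strategy for which the supremum in (2) is $R$. Let $F(h)$ be the sum of its values $f_i(y_i)$ along $h$. We claim that $\Psi_k(h)\le R+F(h)$ for every $h$ of length at most $n-k$. For $k=0$ this is the definition of $R$. The induction step follows from
$$\int\Psi_k(h,(x,u))\,\nu(du)-v\le R+F(h)+\int f\,d\nu-v\le R+F(h),$$
where $f$ is the prediction after $h$ and $x$. Hence $S_n\le R$. $\square$

For fixed $x_1,\dots,x_k$ and i.i.d. $U_i$ with law $\nu$, put
$$M_k:=M((x_1,U_1),\dots,(x_k,U_k)).$$
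Deleting one pair decreases $M_k$ by at most one, and there are at most $M_k$ pairs whose deletion decreases it. So $M_k$ is self-bounding. Corollary 3.7 and Theorem 6.12 in Boucheron, Lugosi and Massart [4] give
$$\operatorname{Var}M_k\le\mathbb EM_k,\qquad\ln\mathbb Ee^{s(M_k-\mathbb EM_k)}\le s^2\,\mathbb EM_k\quad(0\le s\le1). \tag{11}$$

The next lemma is the main step. It says that a class which can be learned from i.i.d. data cannot overfit noise.

**Lemma 2.** *There is an absolute constant $c_1\ge1$ with the following property. Put $u=c_1\Gamma_n^2\ell_n$. If $k\le\lceil n/v\rceil$ and $kv\ge u$, then for any $x_1,\dots,x_k$,*
$$\mathbb EM_k\le kv+\sqrt{ukv}.$$

*Proof.* Write $\ell=\ell_n$, and note that $\ell\ge1+\ln(k+1)$. Put $q=\mathbb EM_k/k$. We may assume that $q>v$.

Let $X_1,\dots,X_k$ be a uniform random permutation of $x_1,\dots,x_k$, independent of the $U_i$, and put $T_i=(X_i,U_i)$. We compute $M_k$ from these pairs, which does not change its law. Among the index sets of cardinality $M_k$ whose pairs are covered by one member of $\mathcal C$, choose one uniformly at random. Call its pairs *marked*, and let $Z_i$ be the indicator that $T_i$ is marked. The variables $(T_i,Z_i)$ are exchangeable, and $\mathbb EZ_i=q$.

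Put $k_0=0$ and, for $j\ge1$,
$$k_j=2^j\lceil1/v\rceil,\qquad m_j=2^{j-1},\qquad s_j=\sqrt{k_j\ell/k}.$$
Let $J$ be the largest integer with $s_{J+1}\le1/80$. For large $c_1$ we have $J\ge0$, because $s_1^2\le4\ell/(kv)\le4/c_1$. Moreover,
$$s_{J+1}\ge1/114,\qquad k_J\le k/2,\qquad 2^J\le n/\ell .$$

*Step 1: a chain of predictions.* Put $f_0\equiv v$. For $1\le j\le J$ and $m=m_j$, take an estimate for $m$ observations whose worst-case risk in (3) is at most $\varepsilon_m+1/m$. By increasing it, we may assume that it satisfies (1) with equality for every $x$.

Given the unordered collection of the $(T_i,Z_i)$, the marked pairs appear in a uniformly random order. If $M_k\ge1$, use independent auxiliary randomness $\xi$ to draw $m$ i.i.d. uniform elements of $\{1,\dots,M_k\}$. Relabel their distinct values as $1,2,\dots$ in order of first appearance, and take the marked pairs with these ranks. Conditionally, this is an i.i.d. sample from the empirical distribution of the marked pairs, and that distribution is admissible in (3). The resulting estimate $\tilde f$ therefore satisfies
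$$\mathbb E\sum_{i=1}^kZ_i(1-\tilde f(T_i))\le(\varepsilon_m+1/m)\,kq .$$

Let $N=Z_1+\dots+Z_{k_j}$. Put $f_j=\tilde f$ if $N\ge m$, and $f_j\equiv v$ otherwise. Then $f_j$ is determined by $M_k$, $\xi$ and $(T_i,Z_i)_{i\le k_j}$.

Given $M_k$, the variable $N$ is hypergeometric. Its mean is $\mathbb EN=k_jq\ge2m$, and (11) gives $\operatorname{Var}N\le2\mathbb EN$. By Chebyshev's inequality, $\mathbb P\{N<m\}\le4/m$. Since $\mathbb P\{N<m\mid M_k\}$ is nonincreasing in $M_k$, it follows that $\mathbb E\{M_k\mathbb I_{N<m}\}\le4kq/m$. By exchangeability of the $k-k_j\ge k/2$ remaining pairs,
$$b_j:=\mathbb E\{Z_k(1-f_j(T_k))\}\le qe_j,\qquad e_j:=2\varepsilon_{m_j}+10/m_j. \tag{12}$$
This also holds for $j=0$, with $e_0:=1$.

Introduce the bias and the error
$$a_j:=\mathbb Ef_j(T_k)-v,\qquad\delta_j:=\mathbb E|Z_k-f_j(T_k)| .$$
In both definitions the index $k$ may be replaced by any index larger than $k_j$. For $z\in\{0,1\}$ and $f\in[0,1]$ we have $|z-f|=f-z+2z(1-f)$. Hence $\delta_j=a_j-(q-v)+2b_j$. As $\delta_j\ge b_j$ and $q>v$, this gives
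$$q-v\le a_j+qe_j,\qquad\delta_j\le a_j+2qe_j. \tag{13}$$

*Step 2: errors bound the entropy.* Put
$$L_j=(M_k,Z_1,\dots,Z_{k_j}),\qquad W_j=(X_1,\dots,X_k,U_1,\dots,U_{k_j},\xi),$$
and let $H_j=H(L_j\mid W_j)$ be the conditional Shannon entropy.

If $i<j$ and $k_i<t\le k_{i+1}$, then $f_i(T_t)$ is determined by $W_j$, $M_k$ and $Z_1,\dots,Z_{t-1}$. An independently tossed coin with success probability $f_i(T_t)$ differs from $Z_t$ with probability $\delta_i$. By Fano's inequality, the conditional entropy of $Z_t$ is at most
$$\delta_i\ln(e/\delta_i)\le\delta_i\ln k+1/k .$$
The chain rule and $H(M_k)\le\ln(k+1)$ yield
$$H_j\le\ell\Big(1+\sum_{i<j}k_{i+1}\delta_i\Big). \tag{14}$$

*Step 3: the entropy bounds the bias.* Let $1\le j\le J$ and $\varphi=f_j-f_{j-1}$. This function is determined by $(W_j,L_j)$. Write $\varphi_l$ for its version when $L_j=l$. We have $|\varphi_l|\le1$ and $\int\varphi_l(x,y)\,\nu(dy)=0$ for every $x$. Put
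$$D_l=\sum_{t>k_j}\big(s_j\varphi_l(T_t)-s_j^2\varphi_l(T_t)^2\big).$$
Given $W_j$, the variables $U_t$, $t>k_j$, are i.i.d. with law $\nu$. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, we get $\mathbb E\{e^{D_l}\mid W_j\}\le1$ for every possible value $l$. With $\pi(l)=\mathbb P\{L_j=l\mid W_j\}$, Jensen's inequality gives
$$\mathbb ED_{L_j}-H_j=\mathbb E\ln\big(\pi(L_j)e^{D_{L_j}}\big)\le\ln\mathbb E\sum_l\pi(l)e^{D_l}\le0 .$$
For $t>k_j$ we have $\mathbb E\varphi(T_t)=a_j-a_{j-1}$ and $\mathbb E\varphi(T_t)^2\le\delta_j+\delta_{j-1}$. Therefore
$$a_j-a_{j-1}\le s_j(\delta_j+\delta_{j-1})+\frac{2H_j}{s_jk}.$$
Insert (14), and use $\ell/k=s_1^2/k_1\le s_1^2v/2$. We obtain
$$a_j-a_{j-1}\le s_j(\delta_j+\delta_{j-1})+\frac1{s_j}\Big(s_1^2v+2\sum_{i<j}s_{i+1}^2\delta_i\Big). \tag{15}$$

*Step 4: solving the recursion.* Put $A=\max_{0\le j\le J}a_j$, which is nonnegative because $a_0=0$, and put $\sigma=\sum_{i=0}^Js_{i+1}e_i$. The numbers $s_j$ form a geometric sequence with ratio $\sqrt2$, so
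$$\sum_{j>i}1/s_j\le4/s_{i+1},\qquad\sum_{i=0}^Js_{i+1}\le4s_{J+1}\le1/20 .$$
Summing (15) and then using (13), we get
$$A\le4s_1v+10\sum_{i=0}^Js_{i+1}\delta_i\le4s_1v+A/2+20q\sigma .$$
Since $s_1v\le q\sigma$, this means $A\le48q\sigma$. Also $e_J\le114\sigma$. So (13) implies
$$q-v\le162\,q\sigma .$$

Finally, $s_{i+1}^2\le2^{i+2}\ell/(kv)$. The monotonicity of $\varepsilon_m$ and the bound $2^J\le n/\ell$ give $\sum_{i=0}^J2^{i/2}e_i\le c\Gamma_n$. Thus, for large $c_1$,
$$q-v\le cq\,\Gamma_n\sqrt{\frac{\ell}{kv}}\le\frac q2\sqrt{\frac u{kv}} .$$
Because $u\le kv$, we first get $q\le2v$, and then $k(q-v)\le\sqrt{ukv}$. $\square$

*Proof of Theorem 1.* Run any strategy on an i.i.d. sample from a law that is admissible in (3), and let $\hat f$ be the average of $f_1,\dots,f_n$. Here $M(Y_1,\dots,Y_n)=n$ a.s., and $\mathbb Ef_t(Y_{n+1})=\mathbb Ef_t(Y_t)$. This proves $n\varepsilon_n\le R_n$.

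For the upper bound, note that $\sqrt{un}=\sqrt{c_1}B_n$. If $u>n$, the assertion follows from $R_n\le n$. Let $u\le n$ and $K=\lceil n/v\rceil$. For $u/v\le k\le K$, Lemma 2 gives $\mathbb EM_k-kv\le\sqrt{2un}$. For smaller $k$ it gives
$$\mathbb EM_k\le\mathbb EM_{\lceil u/v\rceil}\le2(u+1)\le4\sqrt{un}.$$
It also gives $\mathbb EM_K\le4n$. By (11) with $s=\sqrt{\ell_n/n}\le1$,
$$\mathbb E\max_{0\le k\le K}(M_k-\mathbb EM_k)\le\frac{\ln(K+1)}s+4ns\le5\sqrt{n\ell_n}.$$
Hence (5) yields
$$S_K\le\mathbb E\max_{0\le k\le K}(M_k-kv)\le4\sqrt{un}+5\sqrt{n\ell_n}.$$
Theorem 2 and $\Gamma_n\ge1$ complete the proof. $\square$

*Proof of Theorem 3.* For the lower bound, take a strategy, $n-1$ training pairs and a new feature vector $x$. Insert $x$ at position $t$ of the design, and compute the $t$-th prediction from the first $t-1$ responses. Average over $t=1,\dots,n$. By exchangeability, the risk of this estimate is at most the worst-case deficit of the strategy. Thus $n\varepsilon_n\le R_n^{\rm fix}$.

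For the upper bound, put $K=\lceil\ln(3n)/v\rceil$. Add to a history $h$ independent noise responses with law $\nu$: $k$ of them at $x_t$, and $K$ at each of $x_{t+1},\dots,x_n$. Let $\Psi_{t,k}(h)$ be the expected value of $M$ for the enlarged history, minus $(k+(n-t)K)v$.

Every set has size $v$, so one further noise response increases the expectation of $M$ by at least $v$. Hence $\Psi_{t,k}$ is nondecreasing in $k$, and $\Psi_{t,k}\ge M$. With
$$\psi_k=\Psi_{t,k}(h_{t-1}),\qquad\gamma_k(y)=\Psi_{t,k}(h_{t-1},(x_t,y))-\psi_k,$$
we have $\psi_{k+1}-\psi_k=\int\gamma_k\,d\nu-v$. Lemma 1 with $\kappa=K$ provides a prediction $f_t$ such that
$$\Psi_{t,0}(h_t)\le\Psi_{t,K}(h_{t-1})+f_t(y_t)+(1-v)^K .$$
Here $(1-v)^K\le1/n$, and $\Psi_{t,0}=\Psi_{t+1,K}$ for $t<n$. Summation gives
$$R_n^{\rm fix}\le1+\sup_{x_1,\dots,x_n}\Psi_{1,K}(\emptyset).$$

The quantity $\Psi_{1,K}(\emptyset)$ is of the form $\mathbb EM_k-kv$ with $k=nK$, and $n\le kv\le n':=\lceil n\ln(9n)\rceil$. Apply Lemma 2 with $n'$ in place of $n$. If $u\le kv$, we get $R_n^{\rm fix}\le1+\sqrt{un'}$. Otherwise $R_n^{\rm fix}\le n\le\sqrt{un'}$. This proves (8). $\square$

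*Proof of Theorem 4.* Put $\rho=d+(p-1)/2$. The class is compact for the uniform Hausdorff distance, so $M$ is upper semicontinuous and hence Borel. By Theorem 2 it suffices to bound $S_n$.

*Upper bound.* For $\rho>0$, the class has a $\delta$-net with at most $\exp(c\delta^{-\rho})$ elements. For $p=1$ this is the entropy bound for Lipschitz functions [16]. For $p\ge2$, the convex subsets of the cube have Hausdorff entropy at most $c\delta^{-(p-1)/2}$ (Bronshtein [5]), and we use this at each point of a $\delta$-grid of $[0,1]^d$. For $\rho=0$ the entropy is logarithmic, and the argument below applies with $\rho$ replaced by $1/2$.

Let $\delta_j=2^{-j}$. Given $C$, take a nearest element of the $\delta_j$-net, and enlarge its values by $\delta_j$ within the cube. By Steiner's formula, the resulting map $C_j$ satisfies
$$C(x)\subset C_j(x),\qquad\nu(C_j(x)\setminus C(x))\le c\delta_j .$$
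Put $C_0(x)=[0,1]^p$ and $\varphi_j(x,y)=\mathbb I_{y\in C_j(x)}-\mathbb I_{y\in C_{j-1}(x)}$. For a design and a stopping time $\tau\le n$ as in (5),
$$\sum_{i\le\tau}\mathbb I_{U_i\in C(X_i)}-\tau v\le cn\delta_J+\sum_{j=1}^J\sum_{i\le\tau}\Big(\varphi_j(X_i,U_i)-\int\varphi_j(X_i,y)\,dy\Big).$$

The $j$-th inner sum is a stopped martingale, with increments bounded by $2$ and conditional variances at most $c\delta_j$. Its log-moment generating function is therefore at most $cs^2n\delta_j$ for $0\le s\le1/2$. There are at most $\exp(c\delta_j^{-\rho})$ possible functions $\varphi_j$. Taking the maximum over them and optimizing $s$, we get
$$S_n\le cn\delta_J+c\sum_{j=1}^J\Big(\sqrt{n\delta_j^{1-\rho}}+\delta_j^{-\rho}\Big),$$
with $c$ independent of $v$. Choose $\delta_J\asymp n^{-1/(1+\rho)}$. The bound is of order $\sqrt n$, $\sqrt n\ln n$ or $n^{\rho/(1+\rho)}$, according as $\rho<1$, $\rho=1$ or $\rho>1$.

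*Lower bound.* Two different constant maps of volume $v$ give $S_n\ge c\sqrt n$. Now let $\rho>1$, let $n$ be large, and put $\delta=n^{-1/(1+\rho)}$.

Let $Q$ be the intersection of the cube with a concentric ball. When its volume is close to $v$, a relatively open part of the sphere, of size bounded from below, lies in the interior of the cube. Place there $N_1\asymp\delta^{-(p-1)/2}$ pairs of mutually disjoint closed caps of height $\delta$. Each cap has volume $w\asymp\delta^{(p+1)/2}$. For $p=1$ there is one pair, the two end segments. Since $N_1w=O(\delta)$, by continuity the radius can be chosen so that $\nu(Q)=v+N_1w$.

Cutting off one cap of each pair gives a closed convex set $Q_\omega$ of volume $v$, where $\omega$ records the choices. Cutting off all caps gives a set $Q_-\subset Q_\omega$ at Hausdorff distance at most $\delta$.

Take $N_2\asymp\delta^{-d}$ points $z_l\in[0,1]^d$ at mutual distances larger than $2\delta$, and arbitrary choices $\omega_l$. If $\|x-z_l\|\le\delta$, put
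$$C(x)=(1-s)Q_-+sQ_{\omega_l},\qquad s=1-\|x-z_l\|/\delta.$$
Elsewhere put $C(x)=Q_-$. The support functions are $1$-Lipschitz in $x$ in every unit direction, and each value lies in some $Q_\omega$. So $C\in\mathcal C_{d,p}$.

In (5), use each $z_l$ exactly $k=\lfloor n/N_2\rfloor$ times. Then $kw\asymp n\delta^{1+\rho}=1$. Uniformly random choices $\omega_l$ cover $N_2kv$ responses in expectation. At each $z_l$, each pair of caps contains exactly one response with probability at least $c$. In that event, keeping the fuller cap gains $1/2$ over the random choice, and it never loses. Therefore
$$S_n\ge cN_1N_2\asymp n^{\rho/(1+\rho)}.$$
Since $1/(1+\rho)=2/(2d+p+1)$, the theorem follows. $\square$

*Proof of Theorem 5.* We put a price on size and adjust it between the blocks, as in dual methods for online allocation [2]. Let
$$\eta=\sqrt{\ln((J+1)/v_0)/J}.$$
If $\eta>1/2$, then $t_{m,J}>1$ and $f_t\equiv0$ will do. So let $\eta\le1/2$.

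Consider the grid of the numbers $\min\{1,v_0(1+1/m)^i\}$, $i\ge0$. For each grid value $v<1$ take a strategy for $m$ steps for which the supremum in (2) is at most $R_m(v)+1$. For $v=1$ take $f\equiv1$, and add $f\equiv0$ with $v=0$. This gives $N\le3+2m\ln(1/v_0)$ experts, which are restarted in every block.

Let $V_j$ be the least grid value $v$ such that either $v=1$ or some member of $\mathcal C$ of size at most $v$ covers at least $(1-\alpha)m$ responses of block $j$. Then
$$v_0\le V_j\le(1+1/m)\max\{\Delta_j,v_0\}. \tag{16}$$

We keep a reserve $w_j$, starting with $w_1=v_0$. In block $j$ put $\lambda_j=1/(\eta w_j)$, and use only the experts with $\lambda_jv\le1$. Mix their predictions $f_t^v$ by exponential weights for the gains $f_t^v(y_t)-\lambda_jv\in[-1,1]$. The regret of this mixture is at most $\sqrt{2m\ln N}$ ([6], Theorem 2.2). Let $c_j$ be its average coverage in the block, and let $\bar v_j$ be the block average of the weighted means of the values $v$. The average size is at most $\bar v_j$. Put
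$$w_{j+1}=w_j+V_j-\bar v_j .$$
Since $\bar v_j\le\eta w_j$, the reserve stays positive, and
$$\sum_{i\le j}\bar v_i\le v_0+\sum_{i<j}V_i\le\sum_{i\le j}V_i. \tag{17}$$

Compare the mixture with the expert $V_j$ if $\lambda_jV_j\le1$, and with the expert $0$ otherwise. In both cases
$$1-\alpha-c_j\le\sup_{v_0\le v<1}\frac{R_m(v)+1}{m}+\sqrt{\frac{2\ln N}m}+z_j, \tag{18}$$
where
$$z_j=\min\{\lambda_jV_j,1\}-\lambda_j\bar v_j\in[-1,1].$$
Furthermore $w_{j+1}/w_j\ge1+\eta z_j$, so $\ln(w_{j+1}/w_j)\ge\eta z_j-\eta^2$. As $w_{J+1}\le J+1$,
$$\frac1J\sum_{j=1}^Jz_j\le\frac{\ln((J+1)/v_0)}{\eta J}+\eta=2\eta. \tag{19}$$

Finally, multiply all predictions by $m/(m+1)$, which reduces the coverage by at most $1/m$. Then (16) and (17) give (9), while (18) and (19) give (10). $\square$

## References

[1] Asadi, A. R., Abbe, E. and Verdú, S.: Chaining mutual information and tightening generalization bounds. *Advances in Neural Information Processing Systems 31*, 2018.

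[2] Balseiro, S. R., Lu, H. and Mirrokni, V.: The best of many worlds: dual mirror descent for online allocation problems. *Operations Research*, 71:101–119, 2023.

[3] Bertsekas, D. P. and Shreve, S. E.: *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, New York, 1978.

[4] Boucheron, S., Lugosi, G. and Massart, P.: *Concentration Inequalities*, Oxford University Press, 2013.

[5] Bronshtein, E. M.: $\varepsilon$-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17:393–398, 1976.

[6] Cesa-Bianchi, N. and Lugosi, G.: *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[7] Cover, T. M.: Behavior of sequential predictors of binary sequences. *Transactions of the Fourth Prague Conference on Information Theory*, 263–272, 1965.

[8] Dudley, R. M.: Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 61:355–368, 1982.

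[9] Gao, C., Shan, L., Srinivas, V. and Vijayaraghavan, A.: Volume optimality in conformal prediction with structured prediction sets. arXiv:2502.16658, 2025.

[10] Gibbs, I. and Candès, E. J.: Adaptive conformal inference under distribution shift. *Advances in Neural Information Processing Systems 34*, 2021.

[11] Gui, Y., Barber, R. F. and Ma, C.: The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.

[12] Györfi, L. and Walk, H.: Nearest neighbor based conformal prediction. *Stuttgarter Mathematische Berichte* 2020-002, 2020.

[13] Haghtalab, N., Han, Y., Shetty, A. and Yang, K.: Oracle-efficient online learning for smoothed adversaries. *Advances in Neural Information Processing Systems 35*, 2022.

[14] Haghtalab, N., Roughgarden, T. and Shetty, A.: Smoothed analysis with adaptive adversaries. *62nd IEEE Symposium on Foundations of Computer Science*, 2021.

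[15] Han, Y., Zhou, Z., Flores, A., Ordentlich, E. and Weissman, T.: Learning to bid optimally and efficiently in adversarial first-price auctions. arXiv:2007.04568, 2020.

[16] Kolmogorov, A. N. and Tikhomirov, V. M.: $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959.

[17] Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[18] Mannor, S., Tsitsiklis, J. N. and Yu, J. Y.: Online learning with sample path constraints. *Journal of Machine Learning Research*, 10:569–590, 2009.

[19] Polonik, W.: Minimum volume sets and generalized quantile processes. *Stochastic Processes and their Applications*, 69:1–24, 1997.

[20] Rakhlin, A., Shamir, O. and Sridharan, K.: Relax and randomize: from value to algorithms. *Advances in Neural Information Processing Systems 25*, 2012.

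[21] Russo, D. and Zou, J.: Controlling bias in adaptive data analysis using information theory. *19th International Conference on Artificial Intelligence and Statistics*, 2016.

[22] Scott, C. D. and Nowak, R. D.: Learning minimum volume sets. *Journal of Machine Learning Research*, 7:665–704, 2006.

[23] Srinivas, V.: Online conformal prediction with efficiency guarantees. arXiv:2507.02496, 2025.
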